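# Majorize-minimize line search on self-concordant barriers: the trade-off between majorant curvature and barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A majorize-minimize (MM) line search replaces a barrier, along the search line, by a model with a logarithmic singularity at the boundary. For the logarithmic barrier, the model can use the true curvature at the current point, but the barrier parameter may be as large as the number $m$ of constraints. Other barriers have a parameter close to the dimension $n$. We ask by which factor $\kappa$ their curvature must be inflated.

For $n\ge2$, $n^k\le m<n^{k+1}$ with $k\ge1$, and $1\le\kappa\le n$, let $\Phi=\max\{n^k/\kappa^{k-1},\,m/\kappa^k\}$. We show that a self-concordant barrier whose slope is dominated by that of the model with factor $\kappa$ needs a parameter at least $\Phi$, in the worst case over polyhedra with $m$ constraints. Conversely, for every such polyhedron we construct a barrier with factor $O(\kappa\log m)$ and parameter $O(\max\{1,\kappa^2/n\}\,\Phi\log^6m)$. This determines the exponent of the best parameter when $m$ is a fixed power of $n$ and $\kappa=n^\theta$ with $\theta\le1/2$. Finally, for $n\ge4$, the smallest factor that can be achieved on every convex body of $\mathbb R^n$ is exactly $n$.

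**Contents**

1. Problem Statement
2. Proposed barrier
3. Lower bound analysis
4. The case of general convex bodies
5. Conclusion

## 1. Problem Statement

Barrier methods minimize a criterion $F=P+\mu B$, where $B$ tends to infinity at the boundary of a closed convex set $\mathcal C\subset\mathbb R^n$ with nonempty interior. Given $x\in\operatorname{int}\mathcal C$ and a direction $d$, we write

$$b(\alpha)=B(x+\alpha d),\qquad \bar\alpha=\sup\{\alpha\mid x+\alpha d\in\mathcal C\},$$

with $1/\bar\alpha=0$ if $\bar\alpha=+\infty$. Two qualities are expected from $B$. The line search needs an accurate model of $b$ on the whole interval $[0,\bar\alpha[$. The complexity bound of path following needs a small value of the parameter $\nu$ defined below.

**Definition 1.** *Self-concordant barrier* [12]

Let $\nu\ge1$. A convex function $B\in C^3(\operatorname{int}\mathcal C)$ is a *$\nu$-barrier* if it tends to $+\infty$ at every boundary point and, for all $x$ and $d$,

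$$|\dddot b(0)|\le2\,\ddot b(0)^{3/2},\qquad \dot b(0)^2\le\nu\,\ddot b(0).$$

We will use three standard consequences [11, Ch. 4]:

$$\ddot b(0)\ge1/\bar\alpha^2, \tag{1.1}$$

$$\ddot b(\alpha)\le\frac{\ddot b(0)}{\big(1-\alpha\,\ddot b(0)^{1/2}\big)^2}\quad\text{if }0\le\alpha\,\ddot b(0)^{1/2}<1, \tag{1.2}$$

$$\nabla B(x)^T(y-x)\le\nu\quad\text{for all }y\in\mathcal C. \tag{1.3}$$

### 1.1. Line search using a log-quadratic majorant

Chouzenoux, Moussaoui and Idier [2] extended the quadratic MM line search of [7] to barriers. They used a form that had previously served for interpolation [10]. At $\alpha=0$, their tangent majorant of $b$ reads

$$b(0)+\alpha\dot b(0)+\tfrac12c\,\alpha^2+\gamma\Big[\bar\alpha\log\frac{\bar\alpha}{\bar\alpha-\alpha}-\alpha\Big],\qquad c,\gamma\ge0. \tag{1.4}$$

Its curvature at the origin is $c+\gamma/\bar\alpha$. For the logarithmic barrier of a polyhedron, they obtain a majorant whose curvature is exactly $\ddot b(0)$.

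Among the functions (1.4) with a given curvature, the largest is $b(0)+\alpha\dot b(0)+(c+\gamma/\bar\alpha)\,\omega(\alpha)$, where

$$\omega(\alpha)=\int_0^\alpha\frac{t\,dt}{1-t/\bar\alpha}.$$

This suggests the following measure of how well a barrier can be majorized.

**Definition 2.** *Majorization factor*

Let $\kappa\ge1$. A barrier has *factor $\kappa$* in the sense (M), (S) or (H) if the corresponding inequality holds for all $x$, $d$ and $\alpha\in[0,\bar\alpha[$:

$$b(\alpha)\le b(0)+\alpha\dot b(0)+\kappa\,\ddot b(0)\,\omega(\alpha), \tag{M}$$

$$\dot b(\alpha)\le\dot b(0)+\kappa\,\ddot b(0)\,\frac{\alpha}{1-\alpha/\bar\alpha}, \tag{S}$$

$$\nabla^2B(x+\alpha d)\preceq\frac{\kappa}{(1-\alpha/\bar\alpha)^2}\,\nabla^2B(x). \tag{H}$$

By integration, (H) implies (S), and (S) implies (M). Condition (M) is the majorization itself. Condition (S) is the domination of slopes required in [2, Assumption 3.4]. Condition (H) with $\kappa=1$ is the long-step Hessian estimate of interior point theory [5, 13].

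The factor has a direct effect on the step size. If $P$ is linear and $f(\alpha)=F(x+\alpha d)$ satisfies $\dot f(0)<0$ and $\ddot f(0)>0$, the majorant given by (M) is minimized at

$$\alpha^1=\Big(\frac1{\bar\alpha}+\kappa\,\frac{\ddot f(0)}{|\dot f(0)|}\Big)^{-1}.$$

### 1.2. Line search in the case of barriers with a small parameter

The known barriers fall into two groups.

- *Factor one.* The logarithmic barrier of $m$ linear constraints satisfies (H) with $\kappa=1$ and $\nu=m$. Factor one also holds for self-scaled barriers [13], hyperbolic barriers [5] and, more generally, barriers with negative curvature [14], [4, Prop. 3.2].
- *Small parameter.* The universal barrier has $\nu=n$ [9]. The Lewis weight barrier of Lee and Sidford has $\nu=O(n\log^5m)$ [8]. The general estimate available for a logarithmically homogeneous $\nu$-barrier is (H) with $\kappa=4\nu^2$ [14, Cor. 2].

We study what lies between these groups. For $m\ge n\ge2$, let $k=\lfloor\log_nm\rfloor$ and

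$$\Phi(n,m,\kappa)=\max\Big\{\frac{n^k}{\kappa^{k-1}},\ \frac m{\kappa^k}\Big\}. \tag{1.5}$$

When $m=n^k$ and $\kappa=n^\theta$, this is $n\,(m/n)^{1-\theta}$. It decreases from $m$ to $n$ as $\kappa$ increases from $1$ to $n$.

Our main result, Theorem 3.2, compares $\Phi$ with the best parameter compatible with factor $\kappa$ in the worst case over polyhedra. The lower bound holds for every $\kappa\ge1$. For $\kappa\le\sqrt n$, it is attained up to powers of $\log m$ in the factor and in the parameter. For $\sqrt n<\kappa\le n$, a further gap $\kappa^2/n$ remains.

This report is organized as follows. Section 2 constructs barriers that interpolate between the logarithmic barrier and that of [8]. Section 3 proves the lower bound and deduces the trade-off. Section 4 removes the limit on the number of constraints and shows that the optimal factor is then $n$, for $n\ge4$. The letter $C$ denotes absolute constants whose value may change from line to line.

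## 2. Proposed barrier

Let $\mathcal C=\{x\mid s_i(x)=a_i^Tx+\beta_i\ge0,\ 1\le i\le m\}$, with $a_i\neq0$ and $m\ge n\ge2$. For given $x$ and $d$, put $\delta_i=a_i^Td/s_i(x)$. We denote by $\Sigma_N(\delta)$ the sum of the $N$ largest numbers $\delta_i^2$, or of all of them if there are fewer than $N$. For a function $\psi$, we write $\dot\psi,\ddot\psi,\dddot\psi$ for the derivatives of $\alpha\mapsto\psi(x+\alpha d)$ at $0$.

The quantities $\Sigma_N(\delta)$ are monotone in the $|\delta_i|$, so they are easily controlled over long steps. We will build functions whose curvature lies between $\Sigma_N$ and $\Sigma_{nN}$, up to logarithmic factors. We then add them so that the upper bound for each one is absorbed by the lower bound for the next.

### 2.1. The Lewis weight function of a subset of constraints

Let $q=2\lceil\log_2(2m)\rceil$. For a nonempty set $S\subset\{1,\dots,m\}$, define

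$$\psi_S(x)=\min_{X\succ0}\Big\{-\frac12\log\det X+\frac1q\sum_{i\in S}\Big(\frac{a_i^TXa_i}{s_i(x)^2}\Big)^{q/2}\Big\}, \tag{2.1}$$

where $X$ acts on the span of $\{a_i\}_{i\in S}$. Put $\psi_\emptyset=0$.

Problem (2.1) is a variational description of the $\ell_q$ Lewis weights (see [3]). Up to normalization, $\psi_S$ is the barrier of [8]. The next lemma contains the estimates of [8], up to powers of $q$. We give a proof that covers arbitrary subsets.

**Lemma 2.1.** *The function $\psi_S$ is smooth and convex on $\operatorname{int}\mathcal C$. With $Y=\ddot\psi_S$ and $\delta_S=(\delta_i)_{i\in S}$,*

$$\tfrac14\max_{i\in S}\delta_i^2\le Y\le(q+1)\,\Sigma_n(\delta_S),\qquad \dot\psi_S^2\le nY,\qquad|\dddot\psi_S|\le100\,q\,Y^{3/2}.$$

*Proof.* The objective in (2.1) is coercive on the positive definite cone and has a positive definite Hessian in $X$. Its minimizer is therefore unique and depends smoothly on $x$.

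Let $X_0$ be the minimizer at $x$. Put

$$v_i=X_0^{1/2}a_i/s_i(x),\qquad t_i=\|v_i\|^2,\qquad u_i=v_i/\|v_i\|,\qquad w_i=t_i^{q/2}.$$

The optimality condition is

$$\sum_{i\in S}w_iu_iu_i^T=I. \tag{2.2}$$

Hence $w_i\le1$, $t_i\le1$ and $\sum w_i\le n$.

For a symmetric $Z$, evaluate the objective at $x+\alpha d$ and $X=X_0^{1/2}(I+\alpha Z)X_0^{1/2}$. Up to a constant, its value is

$$\varphi_Z(\alpha)=-\frac12\log\det(I+\alpha Z)+\frac1q\sum w_ie^{q\ell_i(\alpha)},$$

where $\ell_i(\alpha)=\frac12\log(1+\alpha z_i)-\log(1+\alpha\delta_i)$ and $z_i=u_i^TZu_i$. At $\alpha=0$ we have

$$\dot\ell_i=z_i/2-\delta_i,\qquad\ddot\ell_i=\delta_i^2-z_i^2/2,\qquad\dddot\ell_i=z_i^3-2\delta_i^3.$$

Using (2.2), we get $\dot\varphi_Z(0)=-\sum w_i\delta_i$ and

$$\ddot\varphi_Z(0)=\frac12\Big(\operatorname{tr}Z^2-\sum w_iz_i^2\Big)+q\sum w_i\dot\ell_i^2+\sum w_i\delta_i^2. \tag{2.3}$$

The first term is nonnegative, because $\sum w_iz_i^2\le\sum w_i\|Zu_i\|^2=\operatorname{tr}Z^2$.

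The choice $Z=0$ gives a tangent majorant of $\psi_S$ along the line. Thus $Y\le(q+1)\sum w_i\delta_i^2\le(q+1)\Sigma_n(\delta_S)$.

Now take for $Z$ the derivative of the normalized minimizer. The trial matrix is then within $O(\alpha^2)$ of the minimizer, so the error on the minimum is $O(\alpha^4)$. The first three derivatives of $\varphi_Z$ at $0$ are therefore those of $\psi_S$. In particular, (2.3) equals $Y$. This gives $Y\ge\sum w_i\delta_i^2$, and $\dot\psi_S^2\le nY$ follows from the Cauchy-Schwarz inequality.

There is a vector $h$ with $\delta_i=v_i^Th$ for all $i\in S$, and $\|h\|^2=\sum w_i(u_i^Th)^2$. If $t_i<1/2$, then $w_i\le1/(2m)$, so these indices contribute at most $\|h\|^2/2$. For the others, $(u_i^Th)^2\le2\delta_i^2$. Hence $\delta_i^2\le\|h\|^2\le4Y$.

Finally, $z_i=2\dot\ell_i+2\delta_i$ and (2.3) give $\sum w_iz_i^2\le8Y$, and then $\operatorname{tr}Z^2\le10Y$. Thus $|z_i|\le4\sqrt Y$ and $|\dot\ell_i|\le4\sqrt Y$. In

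$$\dddot\psi_S=-\operatorname{tr}Z^3+q^2\sum w_i\dot\ell_i^3+3q\sum w_i\dot\ell_i\ddot\ell_i+\sum w_i\dddot\ell_i,$$

the four terms are bounded in absolute value by $32$, $4q$, $60q$ and $36$ times $Y^{3/2}$. □

### 2.2. Averaging over subsets

Sampling at geometric rates in order to read off order statistics is a device from streaming algorithms [6]. Pairwise independence will be enough, so we use the hash family of [1].

Fix a prime $p\in[m,2m]$ and an integer $1\le N\le m$. For $(r,r')$ uniform in $\{0,\dots,p-1\}^2$, let

$$S=\{\,i\le m\mid (ri+r')\bmod p<\lceil p/N\rceil\,\}.$$

The indicators $\xi_i$ of the events $i\in S$ are pairwise independent, with a common mean $\pi\in[1/N,2/N]$. Define

$$\Psi_N=N\,\mathbb E\,\psi_S.$$

This is a deterministic weighted sum of $p^2$ functions. For $N=1$, it reduces to $\psi_{\{1,\dots,m\}}$.

The weights in this sum may be small, so self-concordance does not follow from that of the terms. The last estimate of the next lemma deals with this point.

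**Lemma 2.2.** *With $\Sigma_N=\Sigma_N(\delta)$,*

$$\tfrac1{32}\Sigma_N\le\ddot\Psi_N\le3(q+1)\Sigma_{nN},\qquad\dot\Psi_N^2\le nN\,\ddot\Psi_N, \tag{2.4}$$

$$|\dddot\Psi_N|\le C\,q^{5/2}\Big(\Sigma_1+\frac{\Sigma_{nN}}N\Big)^{1/2}\,\ddot\Psi_N. \tag{2.5}$$

*Proof.* We may assume $\delta\ne0$. Relabel the constraints so that $y_i=\delta_i^2$ is nonincreasing, and put $y_i=0$ for $i>m$. Let $Y=\ddot\psi_S$ and $\eta=\Sigma_{nN}/N>0$.

• *Lower bound.* For $i\le\lceil N/4\rceil$, the probability that $i$ is the first element of $S$ is at least $\pi-(i-1)\pi^2\ge1/(2N)$. Therefore

$$N\,\mathbb E\max_{i\in S}y_i\ge\tfrac12\Sigma_{\lceil N/4\rceil}\ge\tfrac18\Sigma_N,$$

and Lemma 2.1 gives the first inequality.

• *Upper bound and slope.* Put $U_1=\sum_{i\le N}\xi_iy_i$ and $U_2=\sum_{N<i\le nN}\xi_iy_i$. Since $n\,y_{nN}\le\eta$, Lemma 2.1 gives

$$Y\le(q+1)(\eta+U_1+U_2). \tag{2.6}$$

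As $\mathbb E(U_1+U_2)\le2\eta$, the second inequality follows. Moreover $\dot\Psi_N^2\le N^2\,\mathbb E\dot\psi_S^2\le nN\ddot\Psi_N$.

• *Third derivative.* Let $V=U_2-\mathbb EU_2$. By (2.6), $Y\le(q+1)(3\eta+U_1+V)$.

If $U_1+V\le3\eta$, then $Y^{3/2}\le C(q\eta)^{1/2}Y$. Otherwise $Y\le4(q+1)\max(U_1,V)$, and this maximum exceeds $\eta$. In both cases,

$$Y^{3/2}\le C(q\eta)^{1/2}Y+Cq^{3/2}\big(U_1^{3/2}+V^2/\sqrt\eta\big). \tag{2.7}$$

Pairwise independence and $y_N\le\Sigma_N/N\le y_1$ give

$$\mathbb EU_1\le\frac{2\Sigma_N}N,\qquad\mathbb EU_1^2\le\frac{6y_1\Sigma_N}N,\qquad\mathbb EV^2\le2y_N\eta\le\frac{2\eta\Sigma_N}N.$$

Hence $\mathbb EU_1^{3/2}\le(\mathbb EU_1\,\mathbb EU_1^2)^{1/2}\le C\sqrt{y_1}\,\Sigma_N/N$. Taking expectations in (2.7) and using $\Sigma_N\le32\ddot\Psi_N$, we obtain

$$N\,\mathbb EY^{3/2}\le Cq^{3/2}(y_1+\eta)^{1/2}\ddot\Psi_N.$$

The last estimate of Lemma 2.1 now gives (2.5). □

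### 2.3. Construction of the barrier

For $1\le\kappa\le n$ and $k=\lfloor\log_nm\rfloor$, let

$$G=\sum_{j=0}^{k-1}\kappa^{-j}\,\Psi_{n^j}\;-\;\kappa^{-k}\sum_{i=1}^m\log s_i. \tag{2.8}$$

It involves $O(m^2\log m)$ Lewis weight functions.

**Theorem 2.1.** *Barrier with a prescribed factor*

*Let $m\ge n\ge2$, $1\le\kappa\le n$ and $\Lambda=\max\{1,\kappa^2/n\}$. There is an absolute constant $C_0$ such that $B=C_0\,q^5\Lambda\,G$ is a $\nu$-barrier for $\mathcal C$ with*

$$\nu\le C\,\Lambda\,\Phi(n,m,\kappa)\log^6m.$$

*This barrier has factor $128\,q\kappa$ in the sense (H), hence also in the senses (S) and (M).*

*Proof.* Define

$$\mathcal N(\delta)=\sum_{j=0}^{k-1}\kappa^{-j}\Sigma_{n^j}(\delta)+\kappa^{-k}\Sigma_m(\delta).$$

A shift of the index gives $\sum_{j<k}\kappa^{-j}\Sigma_{n^{j+1}}\le\kappa\mathcal N$. Since $q\ge4$, (2.4) yields

$$\tfrac1{32}\,\mathcal N(\delta)\le\ddot G\le4q\kappa\,\mathcal N(\delta). \tag{2.9}$$

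• *Factor.* For $0\le\alpha<\bar\alpha$, we have $s_i(x+\alpha d)\ge(1-\alpha/\bar\alpha)s_i(x)$. Fix any test direction. Passing from $x$ to $x+\alpha d$ multiplies each of its relative slack variations by at most $(1-\alpha/\bar\alpha)^{-1}$. The function $\mathcal N$ is homogeneous of degree two and nondecreasing in each $|\delta_i|$. Applying (2.9) at both points gives (H) with factor $128\,q\kappa$.

• *Behavior at the boundary.* By (2.9), $\ddot G\ge\delta_i^2/32$ for each $i$. Thus $G+\frac1{32}\log s_i$ is convex, and so it is bounded below on bounded subsets of $\operatorname{int}\mathcal C$. It follows that $G\to+\infty$ at every boundary point.

• *Third derivative.* We have $\Sigma_1\le\mathcal N$. For $1\le j<k$,

$$\frac{\Sigma_{n^{j+1}}}{n^j}\le\frac{\kappa^{j+1}}{n^j}\,\mathcal N\le\frac{\kappa^2}n\,\mathcal N.$$

By (2.5) and (2.9), these levels satisfy $|\dddot\Psi_{n^j}|\le Cq^{5/2}(\Lambda\ddot G)^{1/2}\ddot\Psi_{n^j}$.

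The same bound holds for $j=0$, by Lemma 2.1 and $\ddot\Psi_1\le\ddot G$. It also holds for the logarithmic term, since $2\sum|\delta_i|^3\le2\Sigma_1^{1/2}\Sigma_m$. Summing, we get

$$|\dddot G|\le Cq^{5/2}\Lambda^{1/2}\ddot G^{3/2}.$$

Hence $B$ is self-concordant if $C_0$ is large enough.

• *Parameter.* By (2.4) and the Cauchy-Schwarz inequality,

$$\dot G^2\le\Big(\sum_{j<k}\kappa^{-j}n^{j+1}+\kappa^{-k}m\Big)\ddot G\le(k+1)\,\Phi\,\ddot G,$$

where we used $\kappa\le n$. Both $k+1$ and $q$ are $O(\log m)$. □

## 3. Lower bound analysis

The classical bound $\nu\ge n$ at a vertex [12, Prop. 2.3.6] comes from adding the contributions of $n$ facets. We iterate this argument. Each facet carries a much smaller and very flat copy of the vertex. A barrier with factor $\kappa$ must retain a fraction $1/\kappa$ of the weight of this copy, so each level multiplies the weight by $n/\kappa$.

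### 3.1. Construction of the polyhedron

Let $n\ge2$, $K\ge1$, $1\le m\le n^K$ and $R\ge4$. Put

$$\rho=\frac1{2R},\qquad\tau=\frac1{8nR^3}.$$

Write $\mathbf 1=(1,\dots,1)^T$, and let $\bar\zeta$ be the mean of the coordinates of $\zeta\in\mathbb R^n$. Define invertible affine maps $T_1,\dots,T_n$ by

$$[T_i\zeta]_i=\tau\bar\zeta,\qquad[T_i\zeta]_j=1+\rho(\zeta_j-\bar\zeta)\quad(j\ne i).$$

For a word $v=i_1\cdots i_l$, let $T_v=T_{i_1}\circ\dots\circ T_{i_l}$. Choose any set $\mathcal A$ of $m$ words of length $K$. With $L=\{\zeta\mid\bar\zeta\ge0\}$ and $D=[1/R,R]^n$, define

$$\mathcal P=\bigcap_{v\in\mathcal A}T_v(L),\qquad\mathcal Z=\bigcup_{|v|<K}T_v(D).$$

The polyhedron $\mathcal P$ is given by $m$ inequalities.

**Lemma 3.1.** $\mathcal Z\subset\mathcal P$.

*Proof.* Let $H_i=\{z\mid z_i\ge\max(1/R,\|z\|_\infty/R^2)\}$ and $H=\bigcap_iH_i$. Then $D\subset H\subset L$.

We first show that $H_i\subset T_i(H)$. Let $z\in H_i$ and $\zeta=T_i^{-1}z$. Then $\bar\zeta=z_i/\tau\ge2$ and, for every $j$,

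$$|\zeta_j-\bar\zeta|\le\frac{n\|z-\mathbf 1\|_\infty}\rho\le\frac{2nR^2z_i}\rho=\frac{\bar\zeta}2.$$

Hence $\zeta\in H$. In particular, $H\subset T_w(H)$ for every word $w$.

Next, if $\zeta\in[0,R]^n$, then $[T_i\zeta]_i\in[0,1]$ and the other coordinates of $T_i\zeta$ lie in $[1/2,3/2]$. Therefore $T_i([0,R]^n)\subset[0,R]^n\cap H_j$ for $j\ne i$.

Now let $|u|<K=|v|$. We must prove $T_u(D)\subset T_v(L)$, and we may cancel the common prefix of $u$ and $v$. If $u$ becomes empty, then $D\subset H\subset T_v(H)$. Otherwise $u=iu'$ and $v=jv'$ with $i\ne j$, and

$$T_u(D)\subset T_i([0,R]^n)\subset H_j\subset T_j(H)\subset T_v(H).$$

Since $H\subset L$, this concludes the proof. □

### 3.2. Propagation of the slope along a line

Let $\mathcal C$ be any closed convex set with $\mathcal Z\subset\mathcal C\subset\mathcal P$, and let $B$ be a $\nu$-barrier for $\mathcal C$. For $|v|<K$, the function $B_v=B\circ T_v$ is a $\nu$-barrier with the same factors as $B$, on a set containing $D$. Define its *weight*

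$$W_v=-\nabla B_v(\mathbf 1)^T\mathbf 1=-\sum_{i=1}^n\partial_iB_v(\mathbf 1).$$

Applying (1.3) with $y=\mathbf 1/R$ gives

$$W_v\le\frac\nu{1-1/R}\le\nu\Big(1+\frac2R\Big)\le2\nu. \tag{3.1}$$

For fixed $v$ and $i$, consider $g(t)=B_v(\mathbf 1+(t-1)e_i)$, where $e_i$ is the $i$th coordinate vector.

**Lemma 3.2.** *If $t^2\ddot g(t)\ge A$ on $[1,R/2]$ and $A\le2\nu$, then $-\partial_iB_v(\mathbf 1)\ge A-6\nu/R$.*

*Proof.* The point of parameter $t=R$ lies in $D$, so (1.3) gives $\dot g(R/2)\le2\nu/R$. Hence

$$-\dot g(1)=-\dot g(R/2)+\int_1^{R/2}\ddot g\ \ge\ -\frac{2\nu}R+\Big(1-\frac2R\Big)A\ \ge\ A-\frac{6\nu}R.$$

□

**Lemma 3.3.** *Transmission of the weight*

*Let $|v|<K-1$. If $B$ has factor $\kappa$ in the sense (S), put $\kappa'=\kappa$. If it has factor $\kappa$ in the sense (M), put $\kappa'=2\kappa\log(16nR^4)$. In either case,*

$$-\partial_iB_v(\mathbf 1)\ge\frac{W_{vi}}{\kappa'}-\frac{9\nu}R.$$

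*Proof.* The point $T_i(t'\mathbf 1)$ is the point of our line with parameter $t=\tau t'$. Since $T_{vi}(D)\subset\mathcal C$, the function $g$ is defined on $]t_0,R[$ with $t_0=\tau/R$. Moreover,

$$W_{vi}=-\tau\dot g(\tau).$$

Fix $t\in[1,R/2]$ and move from the point of parameter $t$ in the direction $-e_i$. The maximal step satisfies $\bar\alpha\ge t-t_0$. The right-hand sides of (S) and (M) can only increase when $\bar\alpha$ is replaced by $t-t_0$.

Condition (S) with $\alpha=t-\tau$ gives

$$\dot g(t)-\dot g(\tau)\le\kappa\,\ddot g(t)\,\frac{(t-\tau)(t-t_0)}{\tau-t_0}\le\frac{\kappa\,t^2\ddot g(t)}{\tau(1-1/R)}.$$

Condition (M) with $\alpha=t-\tau/2$, together with convexity, gives

$$\frac\tau2\big(\dot g(t)-\dot g(\tau)\big)\le\int_{\tau/2}^t\big(\dot g(t)-\dot g(s)\big)ds\le\kappa\,t^2\ddot g(t)\log\frac{t-t_0}{\tau/2-t_0}.$$

The last logarithm is at most $\log(2R/\tau)=\log(16nR^4)$. In both cases we obtain

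$$\kappa'\,t^2\ddot g(t)\ge(1-1/R)\big(W_{vi}+\tau\dot g(t)\big).$$

By (1.3), $-\dot g(t)\le\nu/(t-t_0)\le2\nu$. With (3.1) and $2\tau\le1/R$, it follows that

$$t^2\ddot g(t)\ge W_{vi}/\kappa'-3\nu/R.$$

Lemma 3.2 concludes the proof. □

### 3.3. Minorization of the barrier parameter

**Theorem 3.1.** *Let $n\ge2$, $K\ge1$, $1\le m\le n^K$ and $0<\varepsilon\le1$. Construct $\mathcal P$ with $R=20n^K/\varepsilon$. Every $\nu$-barrier for $\mathcal P$ with factor $\kappa$ in the sense (S) satisfies*

$$\nu\ge\frac1{1+\varepsilon}\,\frac m{\kappa^{K-1}}.$$

*For factor $\kappa$ in the sense (M), the same bound holds with $\kappa$ replaced by $10\,\kappa\log R$. Both bounds hold on every closed convex set between $\mathcal Z$ and $\mathcal P$.*

*Proof.* Let $|v|=K-1$. If $vi\in\mathcal A$, the domain of $B_v$ lies in $T_i(L)=\{z\mid z_i\ge0\}$. Then (1.1), applied in the direction $-e_i$, gives $t^2\ddot g(t)\ge1$. If $vi\notin\mathcal A$, we still have $\ddot g\ge0$. By Lemma 3.2,

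$$W_v\ge\#\{i\mid vi\in\mathcal A\}-6n\nu/R.$$

For $|v|<K-1$, Lemma 3.3 gives

$$W_v\ge\frac1{\kappa'}\sum_{i=1}^nW_{vi}-\frac{9n\nu}R.$$

By induction up to the empty word, and since $\kappa'\ge1$,

$$W_\emptyset\ge\frac m{(\kappa')^{K-1}}-\frac{9\nu}R\,(n+\dots+n^K)\ge\frac m{(\kappa')^{K-1}}-\frac{18n^K\nu}R.$$

Combining this with (3.1), we get $\nu(1+20n^K/R)\ge m/(\kappa')^{K-1}$. For the case (M), note that $16n\le R$, so $\kappa'\le10\kappa\log R$. □

**Remark 1.** *Unboundedness plays no role. The set $\mathcal Z$ lies in $[0,R]^n$. Intersecting $\mathcal P$ with a simplex that contains this cube gives a polytope with at most $m+n+1$ facets, for which the same bounds hold.*

### 3.4. The trade-off

For $\mathrm X\in\{\mathrm M,\mathrm S,\mathrm H\}$ and a polyhedron $\mathcal C$, take the infimum of the parameters of its barriers with factor $\kappa$ in the sense (X). Let $\nu_{\mathrm X}(n,m,\kappa)$ be the supremum of this quantity over the full-dimensional polyhedra of $\mathbb R^n$ defined by at most $m$ inequalities. Then $\nu_{\mathrm M}\le\nu_{\mathrm S}\le\nu_{\mathrm H}\le m$.

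**Theorem 3.2.** *Trade-off between factor and parameter*

*Let $m\ge n\ge2$. For every $\kappa\ge1$,*

$$\nu_{\mathrm S}(n,m,\kappa)\ge\Phi(n,m,\kappa),\qquad\nu_{\mathrm M}(n,m,\kappa)\ge\tfrac12\,\Phi\big(n,m,10\kappa\log(20nm)\big).$$

*For $1\le\kappa\le n$,*

$$\nu_{\mathrm H}(n,m,128\,q\kappa)\le C\max\{1,\kappa^2/n\}\,\Phi(n,m,\kappa)\log^6m.$$

*Proof.* Apply Theorem 3.1 with $K=k$ and $n^k$ inequalities, and then with $K=k+1$ and $m$ inequalities. Let $\varepsilon\to0$ for (S). Take $\varepsilon=1$ for (M), and use $n^K\le nm$.

The upper bound is Theorem 2.1, after repeating inequalities if there are fewer than $m$. □

**Corollary 1.** *Fix $a\ge1$ and $0\le\theta\le1$. Let $k=\lfloor a\rfloor$ and*

$$e=\max\{k-(k-1)\theta,\ a-k\theta\}.$$

*For $\theta\le1/2$ and each of the three senses, as $n\to\infty$,*

$$\nu_{\mathrm X}\big(n,\lfloor n^a\rfloor,n^\theta\big)=n^{e+o(1)}.$$

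*For $\theta>1/2$, this quantity lies between $n^{e-o(1)}$ and $n^{e+2\theta-1+o(1)}$.*

*Proof.* Since $k$ is fixed, multiplying $\kappa$ by a power of $\log n$ changes $\Phi$ by a factor $n^{o(1)}$. This gives the lower bounds. For $\theta>0$, apply the upper bound of Theorem 3.2 with $\kappa=n^\theta/(128q)$, which lies in $[1,n]$ for large $n$. For $\theta=0$, use the logarithmic barrier. □

For instance, with $m=n^2$ constraints, some polyhedra force $\kappa\nu\ge(1-\varepsilon)n^2$ in the sense (S). On them, a barrier with nearly linear parameter must have a nearly linear factor. With $m=n^3$ and $\kappa=\sqrt n$, the best parameter is $n^{2+o(1)}$.

## 4. The case of general convex bodies

For fixed $n$ and $\kappa<n$, the function $\Phi$ is unbounded in $m$. We now show that, for $n\ge4$, this threshold is exact.

### 4.1. A majorant for every barrier

**Property 4.1.** *Every $\nu$-barrier has factor $\max\{\nu,4\}$ in the sense (S).*

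*Proof.* We may assume $\nu\ge4$. If $\ddot b(0)=0$, then $b$ is affine by (1.2). Otherwise, scale $d$ so that $\ddot b(0)=1$. By (1.1), $\sigma=1/\bar\alpha\in[0,1]$. With $\Delta=\dot b(\alpha)-\dot b(0)$, we must prove

$$(1-\sigma\alpha)\Delta\le\nu\alpha.$$

Let $\alpha_0=(\nu-1)/(\nu-\sigma)$.

• *Case $\alpha\le\alpha_0$.* Then $\nu(1-\alpha)\ge1-\sigma\alpha>0$. Integrating (1.2) gives $\Delta\le\alpha/(1-\alpha)$, which suffices.

• *Case $\alpha>\alpha_0$.* By (1.3), $(1-\sigma\alpha)\dot b(\alpha)\le\nu\sigma$. Also $-\dot b(0)\le\sqrt\nu$. It is therefore enough to check that

$$\sqrt\nu\,(\alpha-\sigma)\ge1-\sigma\alpha.$$

The left side increases with $\alpha$ and the right side does not, so we check it at $\alpha_0$. There,

$$\alpha_0-\sigma=\frac{(1-\sigma)(\nu-1-\sigma)}{\nu-\sigma},\qquad1-\sigma\alpha_0=\frac{\nu(1-\sigma)}{\nu-\sigma}.$$

The inequality follows from $\nu-1-\sigma\ge\nu-2\ge\sqrt\nu$. □

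### 4.2. A body on which no smaller factor exists

Call a boundary point a *corner* if its tangent cone is generated by $n$ linearly independent vectors.

**Lemma 4.1.** *For $n\ge2$, there is a convex body $\mathcal C\subset\mathbb R^n$ whose corners are dense in a nonempty relatively open subset $U$ of its boundary.*

*Proof.* On $\mathbb R^{n-1}$, let $\chi(u)=\max(0,u_1,\dots,u_{n-1})$. Choose points $u^1,u^2,\dots$, dense in the open unit ball, such that $\chi$ is differentiable at $u^i-u^j$ for all $i\ne j$. This only requires avoiding finitely many hyperplanes at each choice.

The function $\phi(u)=\sum_j2^{-j}\chi(u-u^j)$ is convex and Lipschitz. By dominated convergence, its directional derivative at $u^j$ is a linear function plus $2^{-j}\chi$. Hence $(u^j,\phi(u^j))$ is a corner of the epigraph of $\phi$.

Take $\mathcal C=\{(u,y)\mid\|u\|\le1,\ \phi(u)\le y\le M\}$ with $M$ larger than the maximum of $\phi$ on the ball. Let $U$ be the graph of $\phi$ over the open ball. □

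**Property 4.2.** *If a self-concordant barrier for this body has factor $\kappa$ in the sense (M), then $\kappa\ge n$.*

*Proof.* Let $B$ be such a barrier, with parameter $\nu$. Say that $W>0$ is *admissible* if

$$(x-y)^T\nabla^2B(x)(x-y)\ge W\qquad\text{for all }x\in\operatorname{int}\mathcal C,\ y\in U. \tag{4.1}$$

By (1.1), $W=1$ is admissible. We show that, if $W$ is admissible, then $nW\le\nu$ and $nW/\kappa$ is admissible. For $\kappa<n$, iterating this statement gives a contradiction.

Fix a corner $y\in U$ and a point $x\in\operatorname{int}\mathcal C$. Choose affine coordinates in which $y=0$, the tangent cone is the nonnegative orthant, and $x=\mathbf 1$. The open orthant is the increasing union of the sets $\lambda^{-1}\operatorname{int}\mathcal C$ as $\lambda\downarrow0$. Thus, for any $R>2$ and all small $\lambda>0$, the box $\lambda[1,R]^n$ lies in $\operatorname{int}\mathcal C$.

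Consider $g(t)=B\big(\lambda(\mathbf 1+(t-1)e_i)\big)$. This line meets the boundary at a parameter $t_i\in[0,1[$. For small $\lambda$, the meeting point belongs to $U$. By (4.1),

$$\ddot g(t)\ge\frac W{(t-t_i)^2}\ge\frac W{t^2}\qquad\text{on }[1,R/2].$$

As in Lemma 3.2, $-\dot g(1)\ge(1-2/R)W-2\nu/R$. Summing over $i$, and letting first $\lambda\to0$ and then $R\to\infty$, we get

$$\liminf_{\lambda\to0}\Big(-\lambda\frac{d}{d\lambda}B(\lambda\mathbf 1)\Big)\ge nW. \tag{4.2}$$

By (1.3), the expression in parentheses is at most $\nu$. Hence $nW\le\nu$.

Integrating (4.2) gives $B(\lambda\mathbf 1)\ge(nW-o(1))\log(1/\lambda)$. On the other hand, apply (M) at $x$ with $d=y-x$, $\bar\alpha=1$ and $\alpha=1-\lambda$:

$$B(\lambda\mathbf 1)\le O(1)+\kappa\,(x-y)^T\nabla^2B(x)(x-y)\,\log(1/\lambda).$$

So (4.1) holds with the constant $nW/\kappa$ whenever $y$ is a corner in $U$. By density, it holds for all $y\in U$. □

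**Theorem 4.1.** *Optimal factor*

*Let $n\ge2$. Every convex body of $\mathbb R^n$ has an $n$-barrier with factor $\max\{n,4\}$ in the senses (S) and (M). On some convex body of $\mathbb R^n$, no self-concordant barrier of any parameter has a factor smaller than $n$, in any of the three senses.*

*Proof.* Lee and Yue [9] proved that the universal barrier is an $n$-barrier for every convex set of $\mathbb R^n$ with nonempty interior that contains no line. Property 4.1 then gives the first statement. The second one is Property 4.2. □

The first statement also applies to polyhedra, after factoring out the lines they contain. With Theorem 3.2, it shows that for fixed $n\ge4$, the quantity $\nu_{\mathrm S}(n,m,\kappa)$ is bounded in $m$ if and only if $\kappa\ge n$.

**Remark 2.** *A barrier with negative curvature on a cone has factor one on each affine section [4, Prop. 3.2]. The cone over the body of Lemma 4.1 therefore has no such barrier, which bears on the question in [14, §9.2]. Theorem 4.1 says more: the long-step estimate cannot be recovered even at the price of a constant factor smaller than $n$.*

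Table 1 summarizes the results for $m=n^k$.

| Factor | Lower bound on $\nu_{\mathrm S}$ | Upper bound on $\nu_{\mathrm S}$ | Barrier |
|---|---|---|---|
| $1$ | $m$ | $m$ | logarithmic |
| $n^\theta$, $0<\theta\le\frac12$ | $n(m/n)^{1-\theta}$ | $n^{1+o(1)}(m/n)^{1-\theta}$ | (2.8) |
| $n^\theta$, $\frac12<\theta<1$ | $n(m/n)^{1-\theta}$ | $n^{2\theta+o(1)}(m/n)^{1-\theta}$ | (2.8) |
| $n$, with $n\ge4$ | $n$ | $n$ | universal |

Table 1: Best barrier parameter for a given factor. The terms $o(1)$ refer to $n\to\infty$ with $k$ and $\theta$ fixed.

## 5. Conclusion

The log-quadratic majorant of [2] extends to every self-concordant barrier, provided that its curvature is inflated. In the worst case, the inflation needed grows as the barrier parameter is reduced, and $\Phi$ is a lower bound on this exchange. The barriers (2.8) attain it up to logarithmic factors for $\kappa\le\sqrt n$. On general convex bodies of dimension $n\ge4$, the optimal factor is $n$.

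Three points remain open. We have not removed the gap $\kappa^2/n$ for $\sqrt n<\kappa<n$, which comes from the third derivative estimate (2.5). Because of the logarithmic loss in the factor, Theorem 3.2 does not give the exact growth in $m$ when $n$ is fixed and $1<\kappa<n$. Finally, for $n=2$ and $n=3$, the optimal factor on convex bodies is only shown to lie between $n$ and $4$.
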